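# A Fragile Companion for Vertical Federated Learning: Lower Bounds for AsyREVEL on Nonsmooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order optimization is attractive for vertical federated learning (VFL) because it needs only function values. The convergence theory of AsyREVEL (Zhang et al., 2021) nevertheless assumes Lipschitz gradients. Its non-federated counterpart does not need them, and has error $O(T^{-1/2})$ after $T$ rounds on convex Lipschitz losses. We show that this guarantee does not survive the vertical split. Fix the number of parties and a block dimension of at least two, and let the step size $\eta$ and smoothing radius $\mu$ be constant and sufficiently small. 1) With four or more parties, there is one convex piecewise linear problem on which AsyREVEL has expected error $\Omega(1+\eta T)$ for every such $\eta$ and $\mu$. 2) With three or more parties and no delay, the worst-case error is still $\Omega(1/(\Lambda\log\Lambda))$, where $\Lambda=\log(16+\eta/\mu)$. Both bounds hold for Gaussian and for uniform directions. 3) For Gaussian directions and a suitable $\eta T$, the second bound is tight up to a factor $\log^2\Lambda$ and an additive $O(\eta)$. Hence, with a polynomially small radius, the best worst-case rate of the synchronous Gaussian algorithm is $1/\log T$, up to $\log\log T$ factors.

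## 1 Introduction

In vertical federated learning, several parties hold different features of the same samples. Each party trains a local model, and a server combines the local outputs into a loss. Zhang et al. (2021) proposed AsyREVEL, which trains this system by zeroth-order optimization (ZOO). An active party perturbs only its own parameters. The server evaluates the loss before and after the perturbation, using cached outputs for the other parties.

Two attractions of this design are model applicability and losslessness. The framework includes support vector machines and ReLU networks, and in experiments it matches the accuracy of its non-federated counterpart. Its theorems, however, require Lipschitz gradients. Since ZOO smooths the objective by itself, one would expect to be able to remove that assumption. Existing work does not settle whether this is possible.

1. **VFL with cached outputs.** Later analyses of asynchronous zeroth-order VFL (Wang et al., 2023; Zhang et al., 2025) also assume Lipschitz gradients. The first-order method VAFL (Chen et al., 2020) injects noise to make the objective smooth.
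2. **Nonsmooth ZOO.** The $O(T^{-1/2})$ guarantees for convex Lipschitz losses (Duchi et al., 2015; Nesterov and Spokoiny, 2017; Shamir, 2017) perturb all coordinates together. So does the block method of Shanbhag and Yousefian (2021). Oracle lower bounds (Duchi et al., 2015; Xia and Yuan, 2026) measure the price of dimension and are polynomial in the inverse accuracy.
3. **Known obstacles.** Exact block minimization can stall at a kink (see Tseng, 2001). Le (2026) observes that blockwise smoothing need not produce the gradient of a single function. Mania et al. (2017) and Cheung et al. (2018) point out that the values read by an asynchronous update can depend on the chosen block. These observations suggest sources of bias, but they do not give a rate. A convex function is differentiable almost everywhere, so noisy iterates with $\mu\ll\eta$ might be expected to miss its kinks.

We quantify both sources of bias. Our contributions are as follows, for blocks of fixed dimension at least two and sufficiently small constant $\eta,\mu$.

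- With at least four parties, AsyREVEL moves uphill in expectation on one fixed sum of six hinge terms, whatever the ratio $\eta/\mu$ (Theorem 1).
- With at least three parties and no delay, worst-case accuracy $\epsilon$ requires $\log(\eta/\mu)=\tilde\Omega(1/\epsilon)$ (Theorem 2). For Gaussian directions, $\log(\eta/\mu)=\tilde O(1/\epsilon)$ suffices (Theorem 3).

These are bounds for specific algorithms, not for all VFL protocols.

*Table 1: Worst-case error on convex Lipschitz losses, with Gaussian directions and the best sufficiently small $\eta,\mu$ subject to $\mu\ge T^{-k}$, for fixed $k>1$.*

| Algorithm | Error | Source |
|---|---|---|
| Non-federated | $O(T^{-1/2})$ | Nesterov and Spokoiny (2017) |
| Synchronous, at least 3 parties | between $\frac{c}{\log T\log\log T}$ and $\frac{C\log\log T}{\log T}$ | Corollary 1 |
| AsyREVEL, at least 4 parties | $\Omega(1)$ | Theorem 1 |

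## 2 Two Sources of Bias in Black-Box VFL

This section gives intuition only. A subgradient method follows a nonsmooth valley correctly because all blocks use the same subgradient at the kink. If one party feels the kink more than another, the imbalance pushes the iterate along the valley, possibly uphill. The effect resembles a Brownian ratchet (Reimann, 2002).

**Cached Outputs:** Suppose party 1 approaches a kink much faster than party 2. Then party 1's upload is the one that crosses it, so party 1 always feels it. Party 2 feels it only if activated before party 1 uploads again, which happens half of the time. Reducing $\eta$ does not change this ratio.

**Separate Smoothing:** A party with larger features probes farther, so it can feel a kink that another party misses. This matters only within distance about $\mu$ of the kink, and the resulting kick has length about $\eta$. However, a convex loss can pull the iterate back geometrically, in about $\log(\eta/\mu)$ rounds. The kicks can therefore recur with frequency about $1/\log(\eta/\mu)$. Our upper bound shows that no convex loss can make them recur much faster.

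## 3 VFL Framework and the Algorithms

### 3.1 Generalized Form of VFL

There are $q$ parties, and party $m$ holds $w_m\in\mathbb R^b$ with $b\ge2$. They minimize

$$f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w)=F_{0,i}\big(F_{1,i}(w_1),\dots,F_{q,i}(w_q)\big).\tag{P}$$

Here $F_{m,i}$ is the output of party $m$ on sample $i$, and $F_{0,i}$ is the server's loss on that sample. This is the problem of Zhang et al. (2021) without server parameters or a regularizer.

### 3.2 The Algorithms

All runs start from $w^0=0$, and each round draws a uniform sample index $i$. An active party $m$ draws a fresh direction $u$ and updates

$$w_m\leftarrow w_m-\eta\,D_{i,m}(\tilde w,u)\,u,\qquad D_{i,m}(w,u)=\frac{f_i(w+\mu u^{(m)})-f_i(w)}{\mu},\tag{1}$$

where $u^{(m)}$ places $u$ in block $m$. The direction is standard Gaussian (**Gau**) or uniform on the sphere of radius $\sqrt b$ (**Uni**). This differs from the original normalization only by rescaling $\eta$ and $\mu$. The algorithms differ in who is active and in the evaluation point $\tilde w$.

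**AsyREVEL:** One uniformly random party is active. It uploads its current and perturbed outputs, receives the two losses, and then updates. The server stores the unperturbed output in a table, which is initialized at $w^0$. Thus $\tilde w_m=w_m$, while for $j\ne m$, $\tilde w_j$ is the parameter used in party $j$'s last upload for sample $i$.

**Delay-Free Algorithms:** Here $\tilde w$ is the current iterate. Either one uniformly random party is active, which is AsyREVEL with delay bound $\tau=0$, or all parties are. The latter is our reading of the synchronous baseline SynREVEL. We write $p\in\{1/q,1\}$ for the probability that a given party is active.

**Non-Federated Algorithm:** All parameters form one block. The mean step is then a gradient step on a convex function within $O(\mu)$ of $f$, so the averaged iterate has error $O(1/(\eta T)+\eta+\mu)$.

## 4 Convergence Analysis and Complexity Analysis

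**Assumption 1.** Every $f_i$ is convex and $1$-Lipschitz, and $f$ attains its minimum $f^*$ at a point $w^*$ with $\|w^*\|\le1$.

Positive constants $c,C$ depend only on $q$ and $b$, and may change between occurrences. Put

$$\bar w^T=\frac1T\sum_{t<T}w^t,\qquad \Lambda=\log(16+\eta/\mu).$$

The theorems are proved in the Appendix.

### 4.1 Convergence Analyses

**Theorem 1.** *Let $q\ge4$, and choose Gau or Uni. There is an instance satisfying Assumption 1, with one sample, linear local models and a loss made of six hinge terms, on which AsyREVEL satisfies*

$$\mathbb E f(\hat w)-f^*\ge c\,(1+\eta T)$$

*for all $\eta,\mu\in(0,c]$, all $T\ge1$ and $\hat w\in\{w^T,\bar w^T\}$.*

Since there is only one sample, every cached output is at most one update out of date.

**Theorem 2.** *Let $q\ge3$, and choose either delay-free algorithm. Put $\varepsilon_\Lambda=1/\Lambda$ for Uni and $\varepsilon_\Lambda=1/(\Lambda\log\Lambda)$ for Gau. For all $\eta,\mu\in(0,c]$ there is an instance satisfying Assumption 1, with one sample and linear local models, on which*

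$$\mathbb E f(\hat w)-f^*\ge c\,\big(\varepsilon_\Lambda+\eta T\varepsilon_\Lambda^2\big)$$

*for all $T\ge1$ and $\hat w\in\{w^T,\bar w^T\}$. The instance depends on $\eta$ and $\mu$.*

**Theorem 3.** *Under Assumption 1, for any $q$, $n$ and $\eta,\mu>0$, both delay-free algorithms with Gaussian directions satisfy*

$$\mathbb E f(\bar w^T)-f^*\le C\left(\frac1{\eta T}+\eta+\eta T\,\frac{\log^2\Lambda}{\Lambda^2}\right).$$

**Remark 1.** With the scaling $\eta,\mu\asymp T^{-1/2}$ used by Zhang et al. (2021), both lower bounds are $\Omega(\sqrt T)$. This does not conflict with guarantees for $L$-smooth losses, which restrict $\eta$ and $\mu$ in terms of $L$.

### 4.2 Complexity Analyses

Let $\mathcal E(\eta,\mu,T)$ be the supremum of $\mathbb Ef(\bar w^T)-f^*$ over instances satisfying Assumption 1.

**Corollary 1.** *Consider a delay-free Gaussian algorithm with $q\ge3$ and $\eta,\mu\le c$.*

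1. *Fix $k>1$. For large $T$, the infimum of $\mathcal E$ over $\eta$ and $\mu\ge T^{-k}$ lies between $c_k/(\log T\log\log T)$ and $C_k\log\log T/\log T$.*
2. *For small $\epsilon$, achieving $\mathcal E\le\epsilon$ requires $\log(\eta/\mu)\ge c/(\epsilon\log(1/\epsilon))$, whatever $T$ is. It can be achieved with $T=O(\epsilon^{-2})$ and $\log(\eta/\mu)=O(\epsilon^{-1}\log(1/\epsilon))$.*

*Proof.* Both lower bounds follow from $\mathcal E\ge c\varepsilon_\Lambda$. For the upper bounds, apply Theorem 3. In part 1 take $\mu=T^{-k}$ and $\eta=\log T/(T\log\log T)$. In part 2 take $\eta\asymp\epsilon$, $T\asymp\epsilon^{-2}$ and $\Lambda\asymp\epsilon^{-1}\log(1/\epsilon)$, with suitable constants. ∎

The non-federated rate can therefore be recovered, but only with $\log(\eta/\mu)=\tilde\Omega(\sqrt T)$. The two transmitted losses then differ by an exponentially small amount.

## 5 Conclusion

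Smoothness cannot be removed from the theory of AsyREVEL, even for convex losses. Cached outputs can cause linear divergence. Without them, separate smoothing still limits the worst-case rate to about $1/\log T$ when the radius is polynomially small. Synchronous parties can avoid this by perturbing all blocks at once, which for Gaussian directions reproduces the non-federated algorithm. We leave open the $\log^2\Lambda$ gap for Gau and an upper bound for Uni.

## Appendix

### A. Preliminaries

In every hard instance, party $m$ outputs $y_m=\gamma_mw_{m,1}$. Only the first coordinate $\xi$ of its direction matters. This variable is symmetric and has a density, with $\mathbb E\xi^2=1$ and $\mathbb Ee^{\xi^2/4}<\infty$. Its support is $\mathbb R$ or $[-\sqrt b,\sqrt b]$. Define

$$Q(x)=\mathbb E[\xi(\xi-x)_+],\qquad \beta(x)=Q(x)-Q(2x).$$

By (1), a loss term $(y_m-a)_+$ changes $y_m$ by $-\eta\gamma_m^2\xi^2\theta$, where $\theta\in[0,1]$ is its secant slope along the probe. Moreover,

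$$\mathbb E[\xi^2\theta]=Q\big((a-y_m)/(\gamma_m\mu)\big).\tag{2}$$

The reflected statement holds for $(a-y_m)_+$.

**Lemma 1.**

*(a) $Q$ is nonincreasing and $1$-Lipschitz, takes values in $[0,1]$, and has $Q(0)=1/2$. It is positive on $(-\infty,\sqrt b)$ and decays faster than any power. For Gau, $Q(x)=\Pr(\xi>x)$.*

*(b) $\Pr(\xi>2x)\le2Q(x)$ for $x\ge0$.*

*(c) $\beta\ge0$ on $[0,\infty)$, and $\beta\ge cQ$ on $[1/2,\infty)$.*

*Proof.* Part (a) follows from $Q'(x)=-\mathbb E[\xi;\xi>x]$, the identity $Q(x)+Q(-x)=1$, the exponential moment, and Gaussian integration by parts. For (b),

$$Q(x)\ge\tfrac14\mathbb E[\xi^2;|\xi|>2x]\ge\tfrac14\Pr(|\xi|>2x).$$

For (c), the ratio $Q(2x)/Q(x)$ is continuous and below $1$ wherever $x>0$ and $Q(x)>0$. It tends to $0$ for Gau, and its numerator vanishes for $x\ge\sqrt b/2$ for Uni. ∎

**Rescaling.** Suppose $F$ is convex and $G$-Lipschitz, with a minimizer of norm at most $\bar R$. Then $f(w)=F(\bar Rw)/(G\bar R)$ satisfies Assumption 1. Its run with $(\eta,\mu)$ is a scaled copy of the run on $F$ with $(\bar R\eta/G,\bar R\mu)$. It therefore suffices to prove the lower bounds for $\eta,\mu\le1$ with constant $G$ and $\bar R$. This changes $\Lambda$ by at most an additive constant.

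### B. Proof of Theorem 1

Let $\delta$ be a small constant and $\gamma=\delta^{1/4}$. Put $y_1=w_{1,1}$, $y_2=\gamma w_{2,1}$, $z=y_2-y_1$ and

$$\Psi(y_1,y_2)=(1-\delta)z_++\delta(-z)_++\tfrac{\delta}{10}(y_2+R)_+.$$

The minimum of $\Psi$ is $0$. Let $V=\frac23y_1+\gamma^{-2}y_2$. Since $V/(\frac23+\gamma^{-2})$ lies between $y_1$ and $y_2$,

$$\Psi\ge\tfrac\delta{10}\Big(R+\frac{V}{2/3+\gamma^{-2}}\Big).\tag{3}$$

The updates are

$$\Delta y_1=\eta\xi^2(\theta-\delta),\qquad \Delta y_2=\eta\gamma^2\xi^2(\delta'-\theta),$$

where $\theta$ is the secant slope of $z_+$ and $\delta'\in[0.9\delta,\delta]$. Let $I_m$ be the expected sum of $\xi^2\theta$ over party $m$'s updates in the first $T$ rounds. Then

$$\mathbb EV^T\ge\eta\big(\tfrac23I_1-I_2+\delta pT/5\big).\tag{4}$$

The next two lemmas give two regimes in which

$$\mathbb EV^T\ge c\eta T-C(\eta+\mu)\quad\text{for all }T\ge0,\tag{5}$$

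with constants that may depend on $\delta$ but not on $R$. In their proofs we rescale so that $\eta=1$. We write $Z_t$ for the true value of $z$ before round $t$.

**Lemma 2.** *For small enough $\delta$ there is $r_1\ge1$ such that (5) holds whenever $\mu/\eta\ge r_1$, for AsyREVEL and both delay-free algorithms.*

*Proof.* Put $x_t=-Z_t/\mu$. The value of $z$ seen by a party differs from $Z_t$ by at most the other party's last increment, whose mean absolute value is at most $1$. Using $Z_t$ in (2) therefore causes a mean absolute error of at most $C/\mu$.

Take a convex function $h$ with $h=0$ on $[1,\infty)$, $h'=-1$ on $(-\infty,1/2]$, and $h''\le2$. Assume $4\delta\le Q(1)$. When $x_t\le1$, the mean increment of $Z_t$ is at most $-pQ(1)/2$, up to the error above. Hence

$$\mathbb Eh(x_{t+1})-\mathbb Eh(x_t)\le-\frac{pQ(1)}{2\mu}\Pr(x_t\le\tfrac12)+\frac C{\mu^2}.$$

Summing gives $\sum_{t<T}\Pr(x_t\le1/2)\le C\mu+CT/\mu$.

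When $x_t>1/2$, we have $Q(x_t/\gamma)\le Q(\delta^{-1/4}/2)\le\delta/10$ for small $\delta$. Thus $I_2\le\delta pT/10+C\mu+CT/\mu$. For large $\mu$, (4) gives (5). ∎

**Lemma 3.** *For small enough $\delta$ there is $r_0\in(0,1]$ such that AsyREVEL satisfies (5) whenever $\mu/\eta\le r_0$.*

*Proof.* By conditioning on the set of rounds in which party 1 or party 2 is active, we may assume $q=2$.

In round $t$, let $m_t$ be the active party, $\xi_t$ its direction coordinate, and $z_t$ the value of $z$ in the table after its upload. Set $z_{-1}=0$. The round creates the increment $s_t=Z_{t+1}-Z_t$. If $t^-$ is the previous round of the same party, then

$$z_t=z_{t-1}+s_{t^-}.$$

In a party's first round, $z_t=z_{t-1}$. The direction $\xi_{t^-}$ does not affect $z_0,\dots,z_{t-1}$. Below, *conditionally* means given all activations and all directions except $\xi_{t^-}$.

Write $\#\{E\}$ for the expected number of rounds $t<T$ in which $E$ holds, and put $N_m=\#\{m_t=m,\ z_t>0\}$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\delta\to0$. A quantity is *negligible* if it is at most $o(\delta)T+C$.

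**Step 1: exceptional rounds are rare.** Call round $t$ *wild* if $|z_t|\le\mu|\xi_t|$ or $\xi_t^2>\delta^{-1/8}$.

Conditionally, $s_{t^-}$ is a piecewise quadratic function of $\xi_{t^-}$. It has at most three pieces, each with leading coefficient of modulus at least $0.9\gamma^2\delta$. So $|z_t|\le\sqrt\mu$ confines $\xi_{t^-}$ to a set of Lebesgue measure at most $C\mu^{1/4}$. Since $\xi$ has a density, the probability of this event tends to $0$ with $\mu$, uniformly in the conditioning.

Apart from the two first rounds, a wild round has $|z_t|\le\sqrt\mu$ or $\xi_t^2\ge\min(1/\mu,\delta^{-1/8})$. Taking $\delta$ small and then $r_0$ small therefore gives

$$\sum_{t<T}\mathbb E[1+\xi_t^2;\ t\text{ wild}]\le\delta^{10}T+C.\tag{6}$$

In a round that is not wild, $\theta=\mathbf 1\{z_t>0\}$. Hence $|I_m-N_m|$ is negligible. Such a round also has the following properties.

- If $z_t>0$, then $s_t\le-\gamma^2\xi_t^2/2$.
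- If $z_t\le0$, then $0\le s_t\le\delta^{7/8}$ for party 1, and $0\le s_t\le\delta^{11/8}$ for party 2.

**Step 2: deep crossings are rare.** Put $a=2\delta^{7/8}$. Call round $t$ a *fall* if $z_{t-1}\ge2a$ and $z_t\le z_{t-1}-a$.

Consider a maximal interval of rounds with $z_t>0$. A positive increment uploaded in this interval was created either in a wild round or before the interval. At most two were created before it. So the positive increments from non-wild rounds total at most $a$.

Since $z$ must first climb from a nonpositive value to $a$, the total increase of $(z_t-a)_+$ in the interval is at most the sum of the positive wild increments uploaded in it. Each fall lowers $(z_t-a)_+$ by at least $a$. By (6), the expected number of falls is negligible.

**Step 3: near misses are rare.** Let $N'=\#\{m_t=1,\ -\delta^{5/4}<z_t\le0\}$. We claim that

$$N'\le o(1)(N_1+N_2)+\text{negligible}.\tag{7}$$

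Rounds for which $t^-$ is missing or wild contribute a negligible amount. Put $\omega=\sup_x\Pr(|\xi^2-x|\le\delta^{1/4})=o(1)$.

Suppose $z_{t^-}>0$. A near miss then requires $z_{t-1}-(1-\delta)\xi_{t^-}^2\in(-\delta^{5/4},0]$. This has conditional probability at most $\omega$, so these rounds contribute at most $\omega N_1$.

Suppose $z_{t^-}\le0$. A near miss then requires $z_{t-1}=-\delta x$ with $x\ge0$ and $x-\delta^{1/4}<\xi_{t^-}^2\le x$. Its conditional probability is at most

$$\min\{\omega,O(e^{-x/4})\}=O(\sqrt\omega)\,e^{-x/8}.$$

The function $\psi(z)=\exp(\min(z/\delta,1)/8)$ is nondecreasing, takes values in $(0,2)$, and satisfies

$$\mathbb E\psi(-\delta x+\delta\xi^2)-\psi(-\delta x)\ge\Pr(\xi^2\ge1)(e^{1/8}-1)e^{-x/8}.$$

Up to a negligible correction for wild $t^-$, these rounds thus contribute at most $O(\sqrt\omega)$ times the expected total increase of $\psi(z_t)$. Every decrease comes from an increment created in a wild round or a round with $z>0$. So the expected total increase is at most $2+2(N_1+N_2+\#\{\text{wild}\})$. This proves (7).

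**Step 4: party 2 sees about half of the crossings.** A *run* is a maximal interval of consecutive rounds of party 2. Call it *ordinary* if its length is at most $\delta^{-1/8}$ and it uploads no increment from a wild round. By the geometric tail of run lengths and (6), the expected number of rounds in other runs is negligible. In an ordinary run, the positive changes of $z_t$ total at most $\delta^{5/4}$.

Count first the ordinary runs that contain a round with $z>0$. Unless it starts at time $0$, such a run follows a round $t$ with $m_t=1$ and $z_t>-\delta^{5/4}$. Given the past, $m_{t+1}=2$ has probability $1/2$. The expected number of these runs is therefore at most $1+(N_1+N')/2$.

Charge every further round with $z>0$ in an ordinary run to the preceding such round $t$ of that run. Then $t$ is not wild and $z_{t+1}=z_t+s_t>-\delta^{5/4}$. There are two cases.

- If $\xi_t^2\le\delta^{1/4}$, the expected number of charges is $o(1)N_2$, because $\xi_t$ is independent of $(m_t,z_t)$.
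- Otherwise $s_t\le-\delta^{3/4}/2$. For small $\delta$ this gives $z_t\ge2a$, so round $t+1$ is a fall.

With Steps 2 and 3, we obtain $N_2\le\frac12N_1+o(1)(N_1+N_2)+\text{negligible}$. For small $\delta$ it follows that $I_2\le\frac23I_1+\delta T/20+C$. Now (4), with $p=1/2$, gives (5). ∎

*Proof of Theorem 1.* Fix $\delta$ for which both lemmas hold, and put $\alpha=r_0/r_1$. Take

$$F=\Psi(y_1,y_2)+\alpha\Psi(y_3,y_4),$$

where $y_3=w_{3,1}$ and $y_4=\gamma w_{4,1}$. Each summand cancels from the finite differences of the other pair, and the second pair has effective step size $\alpha\eta$.

If $\mu/\eta\le r_0$, Lemma 3 applies to the first pair. Otherwise $\mu/(\alpha\eta)\ge r_1$, and Lemma 2 applies to the second. In either case (5) holds for one pair.

Choose the constant $R$ large enough to absorb $C(\eta+\mu)$ for $\eta,\mu\le1$. The right side of (3) is affine, so $\mathbb EF(\hat w)\ge c(1+\eta T)$ for both the last and the averaged iterate. Since $\min F=0$, rescaling completes the proof. ∎

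### C. Proof of Theorem 2

If $\Lambda$ is bounded by a constant, apply Lemma 2 and (3) to a small constant multiple of $\Psi$. We may therefore assume that $\Lambda$ is large.

Let $\kappa=\kappa_0$ for Uni and $\kappa=\kappa_0/\log\Lambda$ for Gau, where $\kappa_0$ is a small constant. Put

$$y_1=w_{1,1},\quad y_2=w_{2,1}/2,\quad y_3=w_{3,1},\qquad g=y_1-y_2,\quad v=y_3-y_2,$$

and, with $\lambda\le\kappa$ to be chosen,

$$F=(-g)_++H(g)+(-v)_++\lambda(y_3+R)_+,\qquad H(g)=\kappa\int_0^{g_+}\min(s/\eta,1)\,ds.$$

This function is convex, has minimum $0$, and has an absolute Lipschitz constant. The term $H$ pulls $g$ toward the kink at $0$. The slope $\lambda$ is placed on a third party so that its noise does not disturb this contraction.

Set $\xi_m=0$ for inactive parties. Let $A_m$, $S_m$ and $B_m$ be $\xi_m^2$ times the absolute secant slopes of $(-g)_+$, $H(g)$ and $(-v)_+$ along party $m$'s probe. Then

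$$\Delta y_1=\eta(A_1-S_1),\qquad\Delta y_2=\tfrac\eta4(S_2-A_2-B_2),\qquad\Delta y_3\ge\eta(B_3-\lambda\xi_3^2).$$

One-step expectations below are conditional on the current iterate. Write

$$x=g/\mu,\qquad \pi=\mathbf 1\{x\le1/2\},\qquad \beta_+=\max(\beta(x),0),\qquad j=Q(v/\mu).$$

By (2), Lemma 1 and the Lipschitz continuity of $H'$,

$$\begin{gathered}\mathbb E(A_1-A_2)=p\beta(x),\qquad|\mathbb E(S_1-S_2)|\le C\mu/\eta,\\ \mathbb EB_3=pj,\qquad\mathbb EB_2\le2pj,\qquad\Pr(B_2>0)\le2j.\end{gathered}\tag{8}$$

For $v\le0$, the last two bounds use $j\ge1/2$.

The next value of $g$ is $g-P+U$, where

$$P=\eta(S_1+S_2/4),\qquad U=\eta(A_1+A_2/4+B_2/4).$$

With $\zeta=\max(|\xi_1|,|\xi_2|)$, we have

$$0\le P\le2\kappa\zeta^2\min(g_++\mu\zeta,\ \eta).\tag{9}$$

Let $\Pi$, $\mathcal B$ and $J$ be the expected sums of $\pi$, $\beta_+$ and $j$ over the first $T$ rounds.

**Step 1: the iterate seldom crosses the kink.** Let

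$$\chi(g)=\min\{1,(1-g/\mu)_+\}+(-g)_+/\eta.$$

This function is nonincreasing and $(1/\mu)$-Lipschitz. We claim that

$$\mathbb E\Delta\chi\le-c\pi+C\kappa(\pi+\beta_+)+C\Lambda^{-2},\tag{10}$$

with $c,C$ independent of $\kappa_0$ once $\kappa_0$ is small.

Suppose $x\le6/5$. The next value of $\chi$ is at most $\chi(g+\eta A_1)+P/\mu$. By (9), $\mathbb EP/\mu\le C\kappa$. Also $\pi+\beta_+\ge c$, because $6/5<\sqrt b$. If $x\le1/2$, the event $\xi_1\le-1$ has probability at least $c$ and gives $A_1\ge1/2$. In that case $\chi(g)-\chi(g+\eta/2)\ge1/4$: the first term of $\chi$ supplies this drop if $g\ge-\eta/4$, and the second term does otherwise. This proves (10) for $x\le6/5$.

Suppose $x>6/5$. Then $\chi(g)=0$. Its next value is at most $1+2\zeta^2$, and is positive only if $P>g/6$. By (9), this requires $12\kappa\zeta^2(1+\zeta/x)>1$, so one of the following holds.

- $36\kappa\zeta^2>1$. For small $\kappa_0$, this is impossible for Uni and contributes at most $C\Lambda^{-2}$ for Gau.
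- $\zeta>2x$ and $24\kappa\zeta^3>1$. This contributes at most $C\kappa\,\mathbb E[\zeta^5;\zeta>2x]\le C\kappa Q(x)\le C\kappa\beta_+$. Here we use that the expectation vanishes for $x\ge\sqrt b/2$ for Uni, and is at most $Ce^{-x^2}$ for Gau.

This proves (10). Sum it over the rounds, using $\chi(0)=1$ and $\chi\ge0$, and fix $\kappa_0$ small. We obtain

$$3\Pi\le\mathcal B+C(1+T\Lambda^{-2}).\tag{11}$$

**Step 2: kicks are frequent.** Let $\phi(g)=0$ for $g\le0$, and

$$\phi(g)=\log(1+g/\mu)+\frac{\Lambda g}{\mu+g}+\frac g\eta\qquad(g\ge0).$$

This function is nondecreasing, and concave on $[0,\infty)$. Hence $\phi(g-P+U)\le\phi(g-P)+\phi(U)$. Also $\phi(U)\le2\Lambda\mathbf 1\{U>0\}+2U/\eta$. We claim that

$$\mathbb E\Delta\phi\le-c\kappa+C\Lambda(\pi+\beta_++j).\tag{12}$$

For $x\le1/2$, this follows from $\mathbb E\phi(U)\le C\Lambda$. For $x>1/2$, (8) and Lemma 1 give

$$\mathbb E\phi(U)\le4\Lambda\Pr(\xi>x)+C\Lambda(\beta_++j).$$

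On the event $\xi_1\ge1$ we have $P\ge\kappa\min(g,\eta)$. By concavity,

$$\mathbb E\phi(g-P)-\phi(g)\le-c\kappa\min(g,\eta)\phi'(g)\le-c\kappa-c\kappa\Lambda\mathbf 1\{x\le\sqrt b\}.$$

It remains to absorb $4\Lambda\Pr(\xi>x)$. For Gau, $\Pr(\xi>x)\le C\beta_+$ by Lemma 1. For Uni, $\kappa$ is a constant, and $\Pr(\xi>x)$ decreases continuously to $0$ at $\sqrt b$. So the last negative term absorbs it on some interval $[x_1,\sqrt b]$ with a constant $x_1<\sqrt b$. On $[1/2,x_1]$ we have $\beta_+\ge c$. This proves (12).

Summing (12), with $\phi(0)=0$ and $\phi\ge0$, gives

$$\Pi+\mathcal B+J\ge c\kappa T/\Lambda.\tag{13}$$

**Step 3: the iterate moves uphill.** Let $V=y_1+4y_2+3y_3$. By (8) and $\beta(x)\ge\beta_+-\pi$,

$$\frac{\mathbb EV^T}{p\eta}\ge\mathcal B-\Pi+J-3\lambda T-CT\mu/\eta.$$

Write $\mathcal B-\Pi=\frac12(\mathcal B+\Pi)+\frac12(\mathcal B-3\Pi)$. By (11) and (13), the right side is at least

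$$(c_1\kappa/\Lambda-C\Lambda^{-2}-3\lambda)T-C$$

for a constant $c_1\in(0,1]$. None of these constants depends on $\lambda$ or $R$. Choose $\lambda=c_1\kappa/(5\Lambda)$, which is of order $\varepsilon_\Lambda$. For large $\Lambda$, this gives $\mathbb EV^T\ge p\eta(\lambda T-C)$ for every $T$.

Finally, $V=8y_3+g-5v$ and $H(g)\ge\kappa(g-\eta)_+$. Hence $F\ge\lambda(R+V/8-\eta)$. For a large constant $R$, this affine bound gives $\mathbb EF(\hat w)\ge c\lambda(1+\eta T\lambda)$ for both outputs. Rescaling completes the proof. ∎

### D. Proof of Theorem 3

Define

$$a_m(w)=\mathbb E_{i,u}\big[\|u\|\,(D_{i,m}(w,u)+D_{i,m}(w,-u))\big]\in[0,2b],\qquad a=\sum_ma_m.$$

For any $g_i\in\partial f_i(w)$, convexity gives

$$0\le D_{i,m}(w,u)-\langle g_i,u^{(m)}\rangle\le D_{i,m}(w,u)+D_{i,m}(w,-u).$$

So the vector of mean block estimates is within $a(w)$ of a subgradient of $f$. With $\rho_t=\|w^t-w^*\|$, it follows that

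$$\mathbb E[\rho_{t+1}^2\mid w^t]\le\rho_t^2-2p\eta(f(w^t)-f^*)+2\eta\,a(w^t)\rho_t+C\eta^2.\tag{14}$$

**Lemma 4.** *If $1\le K\le\max(1,c\Lambda/\log\Lambda)$, then $\mathbb E\sum_{t<K}a(w^t)\le C$ from every starting point.*

*Proof.* Fix $m$. We may assume $K\ge2$, so that $\Lambda$ is large when $c$ is small.

Write a direction as $u=r\vartheta$, where $\vartheta$ is uniform on the unit sphere and $r$ has density proportional to $r^{b-1}e^{-r^2/2}$. Given the point, sample, party and $\vartheta$, the function $\varphi(r)=D(w,r\vartheta)$ is convex and $1$-Lipschitz, with $\varphi(0)=0$.

**Step 1: up to the first large step.** Call a round a *jolt* if party $m$ is active and $\varphi(r)>1/K$. This forces $r>1/K$, so its step has length at least $\eta/K^2$.

The set $\{\varphi>1/K\}$ is empty or a ray $(r_*,\infty)$, and $\varphi(r)\le1/K+(r-r_*)_+$. Integration by parts gives $\mathbb E[r(r-r_*)_+]\le b\Pr(r>r_*)$. Therefore

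$$a_m(w)=2\mathbb E[r\varphi(r)]\le C/K+C\Pr(\text{jolt}\mid w).$$

The rounds up to and including the first jolt thus contribute at most $C$ in expectation. It remains to show that

$$\mathbb E[a_m(w^t);\ s\text{ is a jolt}]\le CK^{-2}\qquad(s<t<K).\tag{15}$$

**Step 2: one measure dominates every step.** The length of any party's step is $\ell(r)=\eta r|\varphi(r)|\le\eta r^2$. Where $\ell>0$, put

$$\sigma(r)=\frac{d\log\ell}{d\log r}=1+\frac{r\varphi'(r)}{\varphi(r)},$$

using right derivatives. Call the step *bad* if $r^2>K^3$ or $|\sigma(r)|\le K^{-3}$.

On the interval $\{\varphi>0\}$, convexity gives $\sigma\ge2$. On the interval $\{\varphi<0\}$, the ratio $\varphi'/\varphi$ is nonincreasing and $\log\ell$ is concave in $r$. If two points $r'<r''$ of this interval both have $|\sigma|\le K^{-3}$, it follows that

$$r''/r'\le(1+K^{-3})/(1-K^{-3}).$$

Since $\log r$ has bounded density and $\mathbb Er^2=b$, a step is bad with conditional probability at most $CK^{-3}$.

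The set $\{\ell>0\}$ splits into at most three intervals on which $\ell$ is monotone. By change of variables, the law of $\log\ell$, restricted to nonzero steps that are not bad, has density at most $CK^3$.

Round each step of length at most $\mu$ to zero. Let $\nu$ be the measure $\|y\|^{-b}dy$ on the shell $\mu\le\|y\|\le\eta K^3$. Averaging over $\vartheta$, the conditional law of a rounded step, restricted to the event that it is not bad, is dominated by

$$\nu_*=\mathrm{Dirac}_0+CK^3\nu.$$

This measure does not depend on the past, and its mass is at most $CK^3\Lambda$. By successive conditioning, the joint law of all rounded steps before time $t$, restricted to the event that none is bad, is dominated by $\nu_*^{\otimes qt}$. The excluded event has probability at most $CK^{-2}$.

**Step 3: the bias is small on average.** Put $h=\sqrt{\eta\mu}$, and let $a_m^h$ be $a_m$ with $\mu$ replaced by $h$. Convexity gives $a_m\le a_m^h$, and $a_m^h$ is $(C/h)$-Lipschitz. Replacing the steps by their rounded versions therefore changes $a_m^h(w^t)$ by at most $CK\sqrt{\mu/\eta}$.

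Every convex $1$-Lipschitz function $\psi$ on $\mathbb R$ satisfies

$$\int[\psi(x+l)+\psi(x-l)-2\psi(x)]\,dx\le2l^2,$$

because $\psi''$ is a measure of mass at most $2$. Apply this along lines parallel to $u$, with $l=h\|u\|$. For every $w$ and $\varrho>0$ we get

$$\int_{\|y\|\le\varrho}a_m^h(w+y^{(m)})\,dy\le C\varrho^{b-1}h.$$

Consequently,

$$\int_{\|y\|\ge\eta/K^2}a_m^h(w+y^{(m)})\,\nu(dy)\le CK^{5b}\sqrt{\mu/\eta}.\tag{16}$$

A jolt survives rounding, since $\eta/K^2>\mu$. Under the product measure of Step 2, integrate first over party $m$'s step in round $s$, using (16). The left side of (15) is then at most

$$CK^{-2}+\big(CK+(CK^3\Lambda)^{qK}K^{5b}\big)\sqrt{\mu/\eta}.$$

Here $\sqrt{\mu/\eta}\le2e^{-\Lambda/2}$, and $(CK^3\Lambda)^{qK}\le e^{\Lambda/4}$ for small $c$. This proves (15) and the lemma. ∎

*Proof of Theorem 3.* Take the largest integer $K\le T$ allowed by Lemma 4. Split the rounds into $M=\lceil T/K\rceil\le2T/K$ windows of length at most $K$.

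Let $X$ be the sum of $a(w^t)$ over one window. By Lemma 4, its conditional mean given the start of the window is at most $C$. Applying the lemma to the inner sum in

$$X^2\le2\sum_sa(w^s)\sum_{t\ge s}a(w^t)$$

also gives $\mathbb EX^2\le C$. The path length $\Gamma$ within the window has $\mathbb E\Gamma^2\le C\eta^2K^2$.

Let $E_l$ be $\mathbb E\rho_t^2$ at the start of window $l$. By the triangle and Cauchy–Schwarz inequalities,

$$\mathbb E\sum_{t\in\text{window }l}a(w^t)\rho_t\le C\sqrt{E_l}+\mathbb E[X\Gamma]\le C\sqrt{E_l}+C\eta K.$$

Let $G_l$ be the expected sum of $f(w^t)-f^*$ over window $l$. Summing (14) gives

$$E_{l+1}+2p\eta G_l\le E_l+C\eta\sqrt{E_l}+C\eta^2K\le(1+1/M)E_l+C\eta^2(M+K).$$

Since $E_0\le1$ and $G_l\ge0$, iteration yields

$$2p\eta\sum_lG_l\le e\big(1+C\eta^2M(M+K)\big).$$

By convexity,

$$\mathbb Ef(\bar w^T)-f^*\le C\Big(\frac1{\eta T}+\eta+\frac{\eta T}{K^2}\Big).$$

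If $K=T$, the last term is at most $\eta$. Otherwise $K\ge c\Lambda/\log\Lambda$, and the theorem follows. ∎
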